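# A Short Proof of the Finite Convergence of Stochastic Dual Dynamic Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic nested decomposition (SND) and stochastic dual dynamic integer programming (SDDiP) are cutting-plane methods for multistage stochastic integer programs with binary state variables on a finite scenario tree. Zou, Ahmed and Sun proved that these methods reach an optimal solution after finitely many iterations with probability one. Their theorem assumes feasible and compact nodal problems, independent sampling, a deterministic nodal solver, and cuts that are valid, tight and finite. We prove it with one chain of inequalities and the first Borel–Cantelli lemma. The idea is to compare the approximate cost-to-go functions with the costs of a fixed candidate solution, instead of with the true cost-to-go functions. The proof does not use the finiteness of the cuts, treats both algorithms at once, and shows that the lower bound also becomes exact. We include a direct verification that Lagrangian cuts with optimal multipliers are valid and tight.

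**Keywords:** stochastic integer programming, binary state variables, SDDiP, finite convergence

## 1 Introduction

The subject of this paper is the convergence theorem of Zou, Ahmed and Sun [14, Theorem 2]. We begin with the problem it concerns, then review the known proofs, and then explain what ours removes from them.

### 1.1 Multistage Stochastic Programming

Let $\mathcal T$ be a finite scenario tree with root $1$. A node $n$ has parent $a(n)$, children $\mathcal C(n)$ and probability $p_n>0$. We write $q_{nm}=p_m/p_n$ for $m\in\mathcal C(n)$. A scenario is a path from the root to a leaf. Each node carries a binary *state* vector $x_n$ and a mixed integer *local* vector $y_n$, and the initial state $x_{a(1)}=\bar x_0$ is given. The multistage stochastic integer program (MSIP) is

$$
v^*=\min\Big\{\sum_{n\in\mathcal T}p_nf_n(x_n,y_n):\ (x_{a(n)},x_n,y_n)\in X_n,\ x_n\in\{0,1\}^d\ \ \forall n\in\mathcal T\Big\}. \tag{1.1}
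$$

For a parent state $s$ and a function $\psi:\{0,1\}^d\to\mathbb R$, the *nodal problem* at $n$ is

$$
\underline Q_n(s,\psi)=\min\big\{f_n(u,y)+\psi(u):\ (s,u,y)\in X_n,\ u\in\{0,1\}^d\big\}. \tag{1.2}
$$

Its value is nondecreasing in $\psi$. The true expected cost-to-go functions $\mathcal Q_n$ and value functions $Q_n$ are defined from the leaves upward by

$$
\mathcal Q_n=\sum_{m\in\mathcal C(n)}q_{nm}Q_m,\qquad Q_n(s)=\underline Q_n(s,\mathcal Q_n). \tag{1.3}
$$

SND and SDDiP, which descend from the SDDP method of Pereira and Pinto [10], build lower approximations of the functions $\mathcal Q_n$ along sampled scenarios.

### 1.2 Prior Work

Three kinds of convergence argument are relevant here.

The first shows that the approximations stop changing. Philpott and Guan [11] prove that linear SDDP can generate only finitely many distinct cuts. Zou, Ahmed and Sun [14] make finiteness a hypothesis. They prove an optimality criterion in terms of the functions $\mathcal Q_n$ and split the run into blocks of iterations that do or do not change the approximations. They then control the number and length of these blocks. The recent analysis of Qu, Yan and Kuo [12] also passes through the finiteness of the set of possible cuts.

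The second counts *saturated* states, at which the approximation is certified to be close to the true cost-to-go function [6; 7; 13]. The solved labels of Bonet and Geffner [3] play a similar role for real-time dynamic programming (RTDP) [2].

The third, due to Efroni, Merlis, Ghavamzadeh and Mannor [5] for RTDP, was carried over to SDDP and SDDiP by Leclère [9]. It is the shortest earlier route that we know. A telescoping identity writes the gap between the current policy's cost and the lower bound as a conditional expectation of Bellman residuals. The residuals are then charged to the growth of a bounded potential. For finite state sets and stage-wise independent noise, the gaps therefore have a finite expected sum [9, Theorem 3.5(c)]. Eventual optimality follows by considering the smallest positive suboptimality of a policy, as is done for RTDP in [5]. This route already avoids the finiteness of the cuts, so we do not claim the removal of that hypothesis as new. It also gives bounds for approximate optimality that are polynomial in the horizon, which our argument does not.

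### 1.3 Contributions

1. We give a short proof of [14, Theorem 2], under its hypotheses but without the finiteness of the cuts (Theorem 1). We fix a candidate solution and use its own future cost at each node as a threshold. A nondecreasing approximation crosses a fixed threshold at most once, so certain events are disjoint and their probabilities sum to at most one. There is no count of cuts, no division into blocks and no separate optimality criterion. There is also no gap identity, potential, conditional expectation or smallest gap. The true cost-to-go functions serve only to show that the lower bound is a lower bound.

2. For completeness, we verify directly that Lagrangian cuts with optimal multipliers are valid and tight for compact mixed integer linear nodal problems with binary states (Theorem 2, which is [14, Theorem 3]). This uses a known exact penalty idea.

Several ingredients of the first proof are borrowed. Applying tightness at a deepest defective node comes from [14], where the defect is measured against $\mathcal Q_n$. Comparing the lower bound with the cost of the current policy is central to [5; 9]. The argument also extends a familiar fact about the two-stage integer L-shaped method [8]: a master solution that reappears after receiving its cut is optimal. What we add is the choice of thresholds and the disjointness argument that it permits.

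Section 2 states the assumptions on the problem. Section 3 describes the algorithms and proves convergence. Section 4 treats Lagrangian cuts, and Section 5 concludes.

## 2 MSIP with Binary State Variables

We assume the following throughout.

**(A1)** Each $f_n$ is linear and each $X_n$ is a compact mixed integer polyhedral set.

**(A2)** Each nodal problem (1.2) is feasible for every binary parent state (at the root, for $\bar x_0$).

Assumption (A1) is that of [14], and (A2) follows from the complete continuous recourse assumed there. Together they ensure that the minima above are attained.

**Definition 1.** A *profile* is the state part $x=(x_n)_{n\in\mathcal T}$ of a feasible solution of (1.1). Its *nodal costs* and *future costs* are

$$
g_n(x)=\min_y\{f_n(x_n,y):(x_{a(n)},x_n,y)\in X_n\},\qquad
c_n(x)=\sum_{m\in\mathcal C(n)}q_{nm}\big(g_m(x)+c_m(x)\big). \tag{2.1}
$$

In particular, $c_n(x)=0$ at a leaf. The *total cost* of the profile is $F(x)=g_1(x)+c_1(x)=\sum_np_ng_n(x)$.

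There are finitely many profiles, and $v^*=\min_xF(x)$. Taking $u=x_n$ in (1.2) gives $Q_n(x_{a(n)})\le g_n(x)+\mathcal Q_n(x_n)$. Applied from the leaves upward, this yields the easy half of the dynamic programming principle:

$$
\mathcal Q_n(x_n)\le c_n(x)\ \text{ for every profile }x,\qquad Q_1(\bar x_0)\le v^*. \tag{2.2}
$$

## 3 Stochastic Nested Decomposition and SDDiP

We recall the two algorithms of [14] and the conditions on their cuts, and then prove the theorem. Both algorithms are run without a stopping rule.

### 3.1 The SND Algorithm

At the start of iteration $i$, each node $n$ holds an approximation $\psi_n^i:\{0,1\}^d\to\mathbb R$. Initially $\psi_n^1\le\mathcal Q_n$, and at leaves $\psi_n^i\equiv0$ for all $i$. The current lower bound is $LB^i=\underline Q_1(\bar x_0,\psi_1^i)$. An iteration has three steps.

1. *Sampling.* Draw $M\ge1$ scenarios with replacement according to their probabilities, independently of all earlier iterations.
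2. *Forward step.* Along each sampled scenario, starting at the root, compute an optimal solution $(x_n^i,y_n^i)$ of the nodal problem $\underline Q_n(x_{a(n)}^i,\psi_n^i)$.
3. *Backward step.* Visit the sampled non-leaf nodes $n$ from the last stage to the first. Obtain an affine function $\ell_m^i$, called a *cut*, from every child $m$ of $n$, and set
$$
\psi_n^{i+1}=\max\Big\{\psi_n^i,\ \sum_{m\in\mathcal C(n)}q_{nm}\ell_m^i\Big\}. \tag{3.1}
$$
The other nodes keep their approximations.

### 3.2 The SDDiP Algorithm

When the data are stage-wise independent, all nodes of a stage have the same function $\mathcal Q_n$. SDDiP stores one approximation per stage, which receives the aggregated cuts of all sampled nodes of that stage. We let $\psi_n^i$ denote the approximation stored for the stage of $n$. Then (3.1) holds with "$\ge$" at sampled non-leaf nodes, and no approximation ever decreases. Everything below applies to both algorithms.

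### 3.3 Sufficient Cut Conditions

**Definition 2** ([14])**.** The cuts are *valid* if every cut satisfies $\ell_m^i\le Q_m$ on $\{0,1\}^d$. They are *tight* if every cut satisfies
$$
\ell_m^i(x_{a(m)}^i)=\underline Q_m(x_{a(m)}^i,\psi_m^{i+1}).
$$

The third condition of [14], *finiteness*, limits the cut coefficients to finitely many values. We do not impose it.

Valid cuts preserve the inequality $\psi_n^i\le\mathcal Q_n$. By (2.2), they therefore give

$$
LB^i\le Q_1(\bar x_0)\le v^*\qquad\text{for all } i. \tag{3.2}
$$

### 3.4 Convergence

As in [14], the nodal solver breaks ties deterministically.

**(A3)** The optimal state returned for a nodal problem is a function of the node, the parent state and the approximation.

Applying the solver from the root downward with the approximations $\psi^i=(\psi_n^i)_{n\in\mathcal T}$ defines the *forward solution* $(x^i,y^i)$ on the whole tree. The algorithm computes only its sampled part. By (A3), the profile $x^i$ is determined by $\psi^i$. Since $\psi_n^i$ does not involve the local variables, $f_n(x_n^i,y_n^i)=g_n(x^i)$. Thus the forward solution has objective value $F(x^i)$, and

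$$
\underline Q_n(x_{a(n)}^i,\psi_n^i)=g_n(x^i)+\psi_n^i(x_n^i)\qquad\text{for all }n\in\mathcal T. \tag{3.3}
$$

**Theorem 1.** *Assume (A1)–(A3). Run SND, or SDDiP in the stage-wise independent case, with the sampling of Section 3.1 and with valid and tight cuts. Then, with probability one, for all sufficiently large $i$ the forward solution $(x^i,y^i)$ is optimal for (1.1) and $LB^i=v^*$.*

*Proof.* Call a node $n$ *short* for a profile $x$ in iteration $i$ if $\psi_n^i(x_n)<c_n(x)$. Leaves are never short.

Fix a profile $x$ and a non-leaf node $n$. Let $B^i(x,n)$ be the event that $x^i=x$ and that, in iteration $i$, node $n$ is short for $x$ but none of its children is. Let $S_n^i$ be the event that the first scenario drawn in iteration $i$ passes through $n$. If both events occur, then

$$
\begin{aligned}
\psi_n^{i+1}(x_n)
&\ge\sum_{m\in\mathcal C(n)}q_{nm}\,\underline Q_m(x_n,\psi_m^{i})
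&&\text{by (3.1), tightness and }\psi_m^{i+1}\ge\psi_m^i,\\
&=\sum_{m\in\mathcal C(n)}q_{nm}\big(g_m(x)+\psi_m^i(x_m)\big)
&&\text{by (3.3)},\\
&\ge c_n(x)
&&\text{since no child is short}.
\end{aligned} \tag{3.4}
$$

So $n$ is never again short for $x$, and the events $B^i(x,n)\cap S_n^i$, $i\ge1$, are pairwise disjoint. The event $B^i(x,n)$ is determined by $\psi^i$ and is therefore independent of $S_n^i$. Hence

$$
p_n\sum_{i\ge1}\Pr\big(B^i(x,n)\big)=\sum_{i\ge1}\Pr\big(B^i(x,n)\cap S_n^i\big)\le1. \tag{3.5}
$$

There are finitely many pairs $(x,n)$. By the first Borel–Cantelli lemma, with probability one, none of the events $B^i(x,n)$ occurs once $i$ is large. For such $i$, no node is short for $x^i$, because a deepest short node $n$ would make $B^i(x^i,n)$ occur. In particular the root is not short, so (3.3) and (3.2) give

$$
v^*\le F(x^i)=g_1(x^i)+c_1(x^i)\le g_1(x^i)+\psi_1^i(x_1^i)=LB^i\le v^*. \qquad\square
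$$

The number of profiles is very large, but it disappears when the argument is made quantitative.

**Corollary 1.** *Under the hypotheses of Theorem 1, the expected number of iterations in which $F(x^i)=LB^i=v^*$ fails is at most $2^d\sum_n1/p_n$, where the sum is over the non-leaf nodes.*

*Proof.* In every such iteration, some event $B^i(x,n)$ occurs. On this event, the last two lines of (3.4), validity and (2.2) give
$$
c_n(x)\le\sum_{m\in\mathcal C(n)}q_{nm}\underline Q_m(x_n,\psi_m^i)\le\mathcal Q_n(x_n)\le c_n(x).
$$
Fix $n$ and $s\in\{0,1\}^d$, and let $A^i$ be the union of the events $B^i(x,n)$ over all profiles with $x_n=s$. Then $\psi_n^i(s)<\mathcal Q_n(s)$ on $A^i$, while $\psi_n^{i+1}(s)\ge\mathcal Q_n(s)$ on $A^i\cap S_n^i$. The events $A^i\cap S_n^i$ are thus disjoint, and $\sum_i\Pr(A^i)\le1/p_n$ as in (3.5). Sum over $n$ and $s$. $\square$

## 4 Lagrangian Cuts

Theorem 1 holds for any valid and tight cuts. We now check these two conditions for the main cut family of [14].

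Consider a child $m$ of a sampled node in iteration $i$, and write $\hat s=x_{a(m)}^i$ and $\psi=\psi_m^{i+1}$. Introduce a copy $z$ of the parent state and relax the constraint $z=\hat s$. This gives

$$
\mathcal L(\pi)=\min\big\{f_m(u,y)+\psi(u)-\pi^\top z:\ (z,u,y)\in X_m,\ z\in[0,1]^d,\ u\in\{0,1\}^d\big\}. \tag{4.1}
$$

A *Lagrangian cut* is a function $\ell_m^i(s)=\mathcal L(\pi)+\pi^\top s$, where $\pi$ maximizes $\mathcal L(\pi)+\pi^\top\hat s$ over $\mathbb R^d$.

The tightness proof in [14] uses the convex hull description of the Lagrangian dual. One can instead exhibit an optimal multiplier, with the slope direction of the integer optimality cut of Laporte and Louveaux [8]. This is the exact penalty idea that underlies the cuts of [1; 4; 13], and we claim no novelty for it.

**Theorem 2.** *Under (A1) and (A2), a maximizing multiplier always exists. For any choice of maximizers, the Lagrangian cuts generated by SND or SDDiP are valid and tight.*

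*Proof.* Restricting (4.1) to $z=s$ shows that

$$
\mathcal L(\pi)+\pi^\top s\le\underline Q_m(s,\psi)\qquad\text{for all }\pi\in\mathbb R^d,\ s\in\{0,1\}^d. \tag{4.2}
$$

If all previously generated cuts are valid, then $\psi\le\mathcal Q_m$, so the right side is at most $Q_m(s)$. Validity follows by induction on the order of generation.

It remains to find one $\pi$ that gives equality in (4.2) at $s=\hat s$. By (A1), fixing the integer variables splits the feasible set of (4.1) into finitely many polytopes. On each of them $u$ is constant, so the objective is affine. The minimum is therefore attained in the finite set $V$ of all their vertices, which does not depend on $\pi$.

Take $\pi=\rho(2\hat s-\mathbf 1)$ with $\rho>0$. Since $\hat s$ is binary, $\pi^\top(\hat s-z)=\rho\|z-\hat s\|_1$ for all $z\in[0,1]^d$. Hence

$$
\mathcal L(\pi)+\pi^\top\hat s=\min_{(z,u,y)\in V}\big\{f_m(u,y)+\psi(u)+\rho\|z-\hat s\|_1\big\}.
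$$

Terms with $z=\hat s$ are at least $\underline Q_m(\hat s,\psi)$ by (1.2). The finitely many other terms are also at least this value once $\rho$ is large. So equality holds in (4.2) at $\hat s$ for this $\pi$, and hence for every maximizer. $\square$

Under (A1)–(A3), Theorems 1 and 2 give finite convergence with probability one for arbitrary optimal multipliers. In [14] the multipliers are required to be basic in order to obtain finiteness. Without such a restriction, the approximations need not stop changing.

**Example 1.** Take two stages, one scenario and $d=1$, with no local variables and no constraints beyond the variable domains. Let $f_1(x_1)=2x_1$, $f_2\equiv0$ and $\psi_1^1\equiv-1$. The forward step always selects $x_1=0$, where every $\pi\le0$ is an optimal multiplier and gives the cut $\ell(s)=\pi s$. Choosing $\pi=-1/(i+1)$ in iteration $i$ yields $\psi_1^i(1)=-1/i$. The approximation thus changes in every iteration, although $LB^i=v^*=0$ for all $i\ge2$. $\diamond$

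## 5 Concluding Remarks

The proof of Theorem 1 separates the roles of the two cut conditions. Tightness eventually raises the lower bound to the cost of any profile that keeps being produced. Validity keeps that bound at or below the optimal value.

The same proof uses binary states only to make the set of profiles finite, and (A1) only to ensure that minima are attained. It never uses that the cuts are affine. It therefore applies to any finite state sets for which the nodal minima are attained and valid, tight cuts are available. The sampling rule may also be changed, provided each sample is independent of the past and contains each node with probability at least some fixed $\varepsilon>0$. One then lets $S_n^i$ be the event that $n$ is sampled, and (3.5) becomes $\varepsilon\sum_i\Pr(B^i(x,n))\le1$.
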